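# A short consistency proof for the maximum smoothed likelihood estimator of a star-shaped distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** Jongbloed (2009) showed that a star-shaped distribution function with support $[0,1]$ is estimated consistently by maximizing the likelihood of the data grouped at every $k_n$th order statistic, provided $k_n\to\infty$ and $k_n/n\to0$. We give a short, elementary proof of this theorem, with atoms allowed. A two-case induction bounds the distance between the estimator and the empirical distribution function, at the grid points, by the error in the cell frequencies. The variance of the binomial distribution suffices to control that error. We also give a short proof of the companion result that the choice $k_n=1$ is inconsistent at the uniform distribution.

**Keywords** Consistency · Data-dependent partition · Marshall's lemma · Maximum smoothed likelihood · Shape constraint · Spacings

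## 1 Introduction

A shape constrained estimator is often most easily studied by comparing it, sample by sample, with the empirical distribution function. The classical instance is the lemma of Marshall (1970): taking the least concave majorant cannot increase the supremum distance to a concave distribution function. Consistency of the maximum likelihood estimator (MLE) of such a function then follows from the Glivenko–Cantelli theorem.

For star-shaped distributions things cannot be quite so easy, since the MLE is inconsistent (Barlow et al. 1972). Jongbloed (2009) repaired this with a maximum smoothed likelihood estimator (MSLE), which is based on blocks of $k$ consecutive observations. His main result, Theorem 4 of that paper, gives pointwise consistency for distributions with support $[0,1]$ when $k\to\infty$ and $k=o(n)$. His Theorem 2 shows that $k=1$ fails for uniform data. We show that the consistency theorem does have a proof in Marshall's style, once the supremum distance in the bound is replaced by the total error in the cell frequencies.

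In Sect. 2 we fix the model and review earlier work. In Sect. 3 we compute the estimator and prove the deterministic comparison. Sect. 4 contains the negative and the positive result, with proofs that are independent of each other. The consistency proof consists of Lemmas 1–3 and a final monotonicity argument. In Sect. 5 we note a finite sample bound for continuous distributions.

## 2 Star-shaped distributions and grouped observations

A distribution function $F$ on $[0,\infty)$ is called star-shaped if $F(x)/x$ is nondecreasing on $\{x>0:F(x)<1\}$. Throughout, $X_1,\dots,X_n$ is an i.i.d. sample from a star-shaped $F$ with support $[0,1]$. Then $F(0)=0$, $F$ is strictly increasing on $[0,1]$, and

$$F(x)\le \frac{x}{y}\,F(y),\qquad 0<x\le y\le 1. \tag{1}$$

The case $y=1$ follows by letting $y\uparrow1$. Atoms are possible: take $F(x)=x/2$ on $[0,1/2)$ and $F(x)=x$ on $[1/2,1]$.

Write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics and $\mathbb F_n$ for the empirical distribution function. Given an integer $1\le k\le n$, let the *knots*

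$$0=z_0<z_1<\dots<z_m=X_{(n)}$$

be the distinct values among $0,X_{(k)},X_{(2k)},\dots$ and $X_{(n)}$. Each cell $(z_{j-1},z_j]$ contains an observation. Moreover,

(a) $m\le\lceil n/k\rceil\le 2n/k$;

(b) an interval that contains at least $k$ observations, counted with multiplicity, contains a knot.

Property (b) holds because any $k$ consecutive indices include a multiple of $k$. One may prefer to merge an incomplete last block with its predecessor. This replaces $k$ by $2k$ in (b), which is immaterial for the consistency proof.

The MSLE $\hat F_n$ of Jongbloed (2009) maximizes

$$\ell(H)=\sum_{j=1}^m p_j\log\big(H(z_j)-H(z_{j-1})\big),\qquad p_j=\mathbb F_n(z_j)-\mathbb F_n(z_{j-1}), \tag{2}$$

over the continuous star-shaped distribution functions $H$ that are linear on each cell and satisfy $H(0)=0$ and $H(z_m)=1$. Criteria of this kind also underlie maximum spacing estimation. See Shao (2001) for unimodal distributions, and Ekström et al. (2020) for spacings of growing order in parametric models.

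The only earlier consistency proof for this estimator that we know of is Jongbloed's. It expresses $\hat F_n/\mathbb F_n$ as a product over the cells, bounds the factors by a quantile inequality, and represents the order statistics by sums of exponential variables. The logarithm of the product is then approximated in two steps, by the error analysis developed for the inconsistency theorem. The resulting sum is estimated through a gamma integral and Stirling's formula. The calculation also uses $\mathbb F_n(X_{(jk)})=jk/n$, which can fail in the presence of ties. Our proof keeps the formula for the estimator and needs none of the subsequent steps.

## 3 The smoothed likelihood estimator and the empirical distribution

The first lemma is Corollary 1 of Jongbloed (2009) in recursive form. We include the proof, which uses his parametrization.

**Lemma 1** *The maximizer of (2) exists and is unique. It is determined by $\hat F_n(z_m)=1$ and*

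$$\hat F_n(z_{j-1})=\hat F_n(z_j)\,\min\left\{\frac{z_{j-1}}{z_j},\ \frac{\mathbb F_n(z_{j-1})}{\mathbb F_n(z_j)}\right\},\qquad 1\le j\le m. \tag{3}$$

*Proof* As all $p_j$ are positive, $\ell(H)>-\infty$ only if $H$ is strictly increasing on $[0,z_m]$. Such an $H$ is determined by the ratios $\lambda_j=H(z_{j-1})/H(z_j)\in(0,1)$, $2\le j\le m$, through $H(z_j)=\prod_{i>j}\lambda_i$. On each cell, $H(x)/x$ has the form $a+b/x$ and is therefore monotone. So $H$ is star-shaped if and only if $\lambda_j\le z_{j-1}/z_j$ for all $j\ge2$. Now

$$\ell(H)=\sum_{j=2}^m\Big(p_j\log(1-\lambda_j)+\mathbb F_n(z_{j-1})\log\lambda_j\Big),$$

and the $j$th term increases strictly up to $\lambda_j=\mathbb F_n(z_{j-1})/\mathbb F_n(z_j)$ and decreases strictly afterwards. This gives (3) for $j\ge2$. For $j=1$ both sides vanish. □

With $a^+=\max\{a,0\}$, we measure the error in the cell frequencies by

$$\Delta_n=\sum_{j=1}^m(p_j-q_j)^+,\qquad\text{where } q_j=F(z_j)-F(z_{j-1}).$$

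The next lemma is the key step. It contains no probability.

**Lemma 2** (Marshall-type inequality) *For $0\le j\le m$,*

$$\mathbb F_n(z_j)-\Delta_n\le\hat F_n(z_j)\le\mathbb F_n(z_j). \tag{4}$$

*Proof* The upper bound is an equality for $j=m$, and by (3) it passes from $j$ to $j-1$.

For the lower bound, put $d_j=F(z_j)-\hat F_n(z_j)$, so that $d_m\le0$. If the minimum in (3) equals $z_{j-1}/z_j$, then (1) gives

$$d_{j-1}\le\frac{z_{j-1}}{z_j}\,d_j\le d_j^+.$$

Otherwise, $\hat F_n(z_j)-\hat F_n(z_{j-1})=p_j\hat F_n(z_j)/\mathbb F_n(z_j)\le p_j$ by the upper bound, and so

$$d_{j-1}\le d_j+p_j-q_j.$$

In both cases $d_{j-1}^+\le d_j^++(p_j-q_j)^+$. Hence $d_j\le\sum_{i>j}(p_i-q_i)^+$, and

$$\mathbb F_n(z_j)-\hat F_n(z_j)=\sum_{i\le j}(p_i-q_i)+d_j\le\Delta_n.\qquad\square$$

## 4 Inconsistency and consistency of the MSLE

We begin with blocks of size one. For $\alpha=1$ the following is Theorem 2 of Jongbloed (2009), and for $\alpha>1$ it is stated there without proof. It is not used in the consistency proof.

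**Theorem 1** *Let $F(x)=x^\alpha$ on $[0,1]$ for some $\alpha\ge1$, and let $k=1$. Then for each $0<x\le1$,*

$$\hat F_n(x)\to^P x^{\alpha+e^{-\alpha}}\qquad\text{as } n\to\infty.$$

*Proof* The variables $-\alpha\log X_i$ are standard exponential, and the normalized spacings of a standard exponential sample are again i.i.d. standard exponential (Rényi 1953). Thus $E_i=\alpha i\log(X_{(i+1)}/X_{(i)})$, $1\le i<n$, are i.i.d. standard exponential. Fix $0<u<1$ and let $r=\lceil nu^\alpha\rceil$. By (3) and the bound $|\log(1+1/i)-1/i|\le i^{-2}$,

$$-\log\hat F_n(X_{(r)})=\sum_{i=r}^{n-1}\max\left\{\frac{E_i}{\alpha i},\ \log\Big(1+\frac1i\Big)\right\}=\sum_{i=r}^{n-1}\frac{\max\{E_i/\alpha,1\}}{i}+O(1/r).$$

The last sum has variance $O(1/r)$ and mean

$$\Big(1+\frac{e^{-\alpha}}{\alpha}\Big)\sum_{i=r}^{n-1}\frac1i\ \longrightarrow\ -(\alpha+e^{-\alpha})\log u.$$

So $\hat F_n(X_{(r)})\to^P u^{\alpha+e^{-\alpha}}$, while $X_{(r)}\to^P u$. Since $\hat F_n$ is monotone, the claim for $x<1$ follows by taking $u$ arbitrarily close to $x$ on either side. Finally, $\hat F_n(1)=1$. □

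To obtain consistency from Lemma 2, we must show that $\Delta_n$ is small when $k$ is large. The knots depend on the data, so we approximate the cells by fixed bins. This is the usual bracketing device. Convergence of cell frequencies over data-dependent partitions is well known in histogram estimation (Zhao et al. 1990; Lugosi and Nobel 1996), and the case we need has a direct proof.

**Lemma 3** *For all $1\le k\le n$, $E\Delta_n\le4k^{-1/3}$.*

*Proof* We may take $X_i=F^{-1}(U_i)$, where the $U_i$ are i.i.d. uniform on $(0,1)$, with empirical measure $\mathbb U_n$. Whether or not $F$ has atoms, $X_i\le z$ if and only if $U_i\le F(z)$. Hence the interval $I_j=(F(z_{j-1}),F(z_j)]$ has length $|I_j|=q_j$ and empirical mass $\mathbb U_n(I_j)=p_j$. Let $A$ be what remains of $(0,1]$ after removing the $I_j$ with $p_j>q_j$. Then $\Delta_n=|A|-\mathbb U_n(A)$.

Divide $(0,1]$ into $M$ bins $B_l=((l-1)/M,l/M]$, and let $A'$ be the union of the bins contained in $A$. A bin that meets both $A$ and its complement contains one of the $m$ points $F(z_1),\dots,F(z_m)$. Therefore $|A|\le|A'|+m/M$, and by (a),

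$$\Delta_n\le\frac mM+|A'|-\mathbb U_n(A')\le\frac{2n}{kM}+\sum_{l=1}^M\Big|\mathbb U_n(B_l)-\frac1M\Big|.$$

Each $\mathbb U_n(B_l)$ has mean $1/M$ and variance at most $1/(nM)$, so

$$E\Delta_n\le\frac{2n}{kM}+\sqrt{\frac Mn}.$$

For $M=\lceil nk^{-2/3}\rceil\le2nk^{-2/3}$, the right hand side is at most $(2+\sqrt2)k^{-1/3}$. □

We can now prove the main result, Theorem 4 of Jongbloed (2009).

**Theorem 2** *Suppose that $F$ is star-shaped and has support $[0,1]$, and that the block size $k=k_n$ satisfies $k_n\to\infty$ and $k_n/n\to0$. Then $\hat F_n(x)\to^P F(x)$ for every $x>0$.*

*Proof* Let $z_j$ be the largest knot not exceeding $x$. By (b), the interval $(z_j,x]$ contains fewer than $k_n$ observations. Lemmas 2 and 3 and the law of large numbers give

$$\hat F_n(x)\ge\hat F_n(z_j)\ge\mathbb F_n(x)-\frac{k_n}{n}-\Delta_n\to^P F(x). \tag{5}$$

This settles the case $x\ge1$, since $\hat F_n\le1$. For $x<1$, take $y\in(x,1)$. As $F(y)>F(x)$ and $k_n=o(n)$, with probability tending to one the interval $(x,y]$ contains at least $k_n$ observations, and hence a knot $z$. On that event, by Lemma 2,

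$$\hat F_n(x)\le\hat F_n(z)\le\mathbb F_n(z)\le\mathbb F_n(y).$$

Now $\mathbb F_n(y)\to^PF(y)$, and $F(y)\downarrow F(x)$ as $y\downarrow x$. Together with (5), this proves the theorem. □

## 5 Discussion

Each assumption in Theorem 2 has a separate role. The star shape of $F$ is used in one line of Lemma 2, to show that the constraint never increases the amount by which the estimator falls short of $F$. The condition $k_n\to\infty$ makes the cell frequencies accurate, however slowly $k_n$ grows. The support condition and $k_n=o(n)$ allow us to pass from the knots to an arbitrary point. No step distinguishes atoms from points of continuity.

The argument also gives a finite sample bound. If $F$ is in addition continuous, then almost surely every cell of the grid in Sect. 2 has empirical mass at most $k/n$. By (4), monotonicity and Lemma 3,

$$E\sup_{x\ge0}\big|\hat F_n(x)-\mathbb F_n(x)\big|\le\frac kn+4k^{-1/3},\qquad 1\le k\le n,$$

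for every continuous star-shaped $F$ with support $[0,1]$. The exponent $1/3$ comes from the simple binning in Lemma 3, and we do not claim that it is optimal.
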